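# Distributed Online Convex Optimization with Smooth Losses: The Cost of Compression Is Additive on Every Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed online convex optimization (D-OCO), learners connected to a server must agree on a feasible decision in every round while exchanging only short messages. Yang, Li and Zhang (2026) obtain $O(\sqrt{T/\delta})$ regret at compression ratio $\delta$, and ask whether smoothness allows better bounds. We show that it makes the cost of compression *additive*. Firstly, with $\delta d$ bits per round in each direction, where $d$ is the dimension, we achieve regret $O(\sqrt{V_T})+\tilde O(\delta^{-1})$ on every bounded convex domain against an oblivious adversary. Here $V_T=O(T)$ is the gradient variation, so the first term is the optimal regret *without* compression. Our method turns the compression error into Gaussian noise, shapes this noise according to the local geometry of the domain, and absorbs it into a smoothed projection. Secondly, we prove that the additive term is optimal up to logarithmic factors among all protocols, including its dependence on the smoothness constant. As an application, we obtain linear speedup in the number of learners for drifting data distributions.

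## 1 Introduction

Distributed online convex optimization (D-OCO) describes $n$ learners that train one model on separate data streams with the help of a server. In round $t\in[T]$, all learners play the same decision $\mathbf w^t$ from a convex set $\mathcal W\subseteq\mathbb R^d$, after which learner $i$ observes a convex loss $f_i^t$. With $f^t=\frac1n\sum_{i}f_i^t$, the goal is to minimize the regret

$$R_T=\sum_{t=1}^T f^t(\mathbf w^t)-\min_{\mathbf w\in\mathcal W}\sum_{t=1}^T f^t(\mathbf w).$$

If full gradients can be exchanged, the optimal regret is $\Theta(\sqrt T)$. For smooth losses it improves to $O(1+\sqrt{V_T})$ (Chiang et al., 2012), where

$$V_T=\sum_{t=2}^T\sup_{\mathbf w\in\mathcal W}\|\nabla f^t(\mathbf w)-\nabla f^{t-1}(\mathbf w)\|^2 .$$

Since full gradients are expensive to send, Yang, Li and Zhang (2026) compress the messages in both directions. They identify the interaction between compression and projection as the main difficulty, and obtain $O(\sqrt{T/\delta})$ regret. Under this guarantee, shortening the messages by some factor lengthens training by the same factor, so the total communication needed for a given accuracy does not decrease. They leave open whether smoothness and optimism can help. Their lower-bound construction is discouraging in this respect, because it uses linear losses. However, it also relies on a particular compressor, which drops entire messages.

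In this paper, we consider links that carry $b=\delta d$ bits in every round. Up to the length of a machine word, this is the traffic of Rand-$K$ or Top-$K$ with ratio $\delta$. We develop Distributed Follow-the-Smoothed-Leader (D-FTSL). For $G$-Lipschitz, $H$-smooth losses on any convex domain of diameter $D$, and any $b$ above a polylogarithmic threshold, it ensures

$$\mathbb E[R_T]=O\big(D\sqrt{V_T}\big)+\tilde O\Big(\frac{DG+HD^2}{\delta}\Big).$$

The first term contains no factor of $\delta$, $d$ or $\log T$. In particular, the optimal $O(\sqrt T)$ regret needs only $\tilde O(1+d/\sqrt T)$ bits per round, whereas the previous bound requires order $d$. We also prove a lower bound of $\Omega((DG+HD^2)/\delta)$ for arbitrary protocols, which determines the minimax regret up to logarithmic factors in the additive term.

Our upper bound assumes an oblivious adversary and shared randomness. Each learner evaluates one gradient per round, at a commonly known point that may differ from $\mathbf w^t$. No similarity between the local losses is assumed.

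## 2 Related Work

### 2.1 Distributed Offline Optimization

For a fixed smooth objective with stochastic gradients, error feedback moves the compression ratio into lower-order terms (Stich and Karimireddy, 2020). Gao et al. (2025) treat composite objectives through dual averaging. These results use the fact that old gradients remain informative about the current objective, which fails for adversarial losses.

We borrow two tools from this literature. Shared Gaussian projections are used for compression by Yue et al. (2023). Compression with a prescribed error distribution, and its link to randomized smoothing, is studied by Hegazy et al. (2024). We obtain such errors by rejection sampling, following the idea of Harsha et al. (2010).

### 2.2 Distributed Online Convex Optimization

Besides Yang, Li and Zhang (2026), van der Hoeven et al. (2022) obtain bounds proportional to $\sqrt{Td/b}$ with $b$-bit messages. This rate is unavoidable when each message encodes only the current gradient (Mayekar and Tyagi, 2020). Our messages also depend on past gradients. Peer-to-peer versions of the problem are studied by Yang, Yang, Jiang, Wan and Zhang (2026) and Zhou et al. (2026).

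Additive costs against oblivious adversaries are known in lazy online learning, where one learner may switch decisions only $S$ times (Kalai and Vempala, 2005; Sherman and Koren, 2021). Agarwal et al. (2023) obtain $\tilde O(\sqrt T+\sqrt d\,T/S)$. Setting $S=\delta T$ suggests an additive term $\sqrt d/\delta$, but such methods need access to the global loss and send a whole decision at once.

Our analysis also builds on smoothed potentials (Abernethy et al., 2014), averaging of perturbed leaders (Hazan and Minasyan, 2020), and optimism under delay (Rakhlin and Sridharan, 2013; Flaspohler et al., 2021). Other borrowed ideas are credited where they appear.

## 3 Preliminaries

**Assumption 3.1 (convexity and bounded gradients).** Each $f_i^t$ is convex and differentiable, with $\|\nabla f_i^t\|\le G$ on $\mathcal W$. The losses are fixed before the game starts.

**Assumption 3.2 (smoothness).** Each global gradient $\nabla f^t$ is $H$-Lipschitz on $\mathcal W$.

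**Assumption 3.3 (bounded domain).** The set $\mathcal W$ is closed and convex, contains $\mathbf 0$, and has diameter at most $D$.

**Assumption 3.4 (communication protocol).** At the end of each round, every learner sends $b$ bits to the server, which then broadcasts $b$ bits. All parties share a random string that is independent of the losses. We write $\delta=b/d$.

Throughout, $\ell=\lceil\log_2(4ndT)\rceil$, the vector $\xi$ is standard Gaussian in $\mathbb R^d$, and $C,c$ are positive absolute constants that may change from line to line.

Let $\Pi$ be the Euclidean projection onto $\mathcal W$. It is the gradient of the convex function $\Phi_0(\mathbf y)=\max_{\mathbf w\in\mathcal W}\{\langle\mathbf y,\mathbf w\rangle-\frac12\|\mathbf w\|^2\}$. We define

$$\Phi_v(\mathbf y)=\mathbb E\,\Phi_0(\mathbf y+\sqrt v\,\xi),\qquad s=D/\sqrt d,\qquad \Phi=\Phi_{s^2}.$$

The Jacobian $\nabla\Pi$ exists almost everywhere and satisfies $0\preceq\nabla\Pi\preceq I$. Hence, for $v>0$, we have $\nabla\Phi_v\in\mathcal W$ and $0\preceq\nabla^2\Phi_v\preceq I$.

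The next lemma provides our two communication primitives.

**Lemma 3.5.** *Let $m\in[d]$. Suppose learner $i$ holds $\mathbf v_i$ with $\|\mathbf v_i\|\le2^{3\ell}$, and let $\mathbf v=\frac1n\sum_i\mathbf v_i$. With one exchange of $O(m\ell^2)$ bits, all learners can obtain either of the following.*

*(a) A common number $q\ge1$ such that $1+\|\mathbf v\|^2\le q\le16(1+\|\mathbf v\|^2)$ with probability at least $1-2^{-4\ell}$.*

*(b) If $\|\mathbf v\|^2\le2m$, a common vector whose law is within total variation distance $2^{-4\ell}$ of $\mathcal N(\mathbf v,I)$.*

For a commonly known $P\succ0$ and an average $\Delta=\frac1n\sum_i\Delta_i$, the call $\mathrm{Gauss}(\Delta,P)$ applies (b) to the vectors $P^{1/2}\Delta_i$ and multiplies the result by $P^{-1/2}$. It simulates $\mathcal N(\Delta,P^{-1})$ provided that $\Delta^\top P\Delta\le2m$.

## 4 Main Results

We first present the algorithm and its guarantee, and then the lower bound.

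### 4.1 Follow-the-Smoothed-Leader

Follow-the-Regularized-Leader plays $\Pi(\theta)$, where $\theta$ is a scaled sum of gradients. Under compression, only a noisy version of $\theta$ is available, which causes two problems.

The first is *bias*: the projection turns zero-mean noise into a systematic error that is paid in every round. Suppose, however, that $\hat\theta\sim\mathcal N(\theta,S)$ with a known $S\preceq s^2I$. Average $\Pi(\hat\theta+\zeta)$ over $\zeta\sim\mathcal N(0,s^2I-S)$. The result is feasible, and its mean is exactly $\nabla\Phi(\theta)$, whatever $S$ is.

The second is *variance*, which smooth losses also charge in every round. We modify the leader so that its regret bound gains a negative term whenever its decision moves. This term can pay for the noise created by transmitting the movement. Yet $\theta$ may move quickly in directions that the projection ignores, such as the saturated coordinates of a cube. Such motion earns nothing, and an isotropic sketch would spread its noise over all coordinates. We therefore transmit in the metric $\nabla^2\Phi$, which we first estimate from crude pilot messages.

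**Parameters.** Let $C_0$ be a large absolute constant, and assume $b\ge C_0\ell^4$. Let $L=2^J$ be the smallest power of two with $L\ge\max\{2,C_0\ell^4/\delta\}$. Then $L\le2d$ and $J+1\le\ell$. For $0\le j\le J$, set

$$m=\lceil d/L\rceil,\qquad k=3\ell,\qquad\epsilon=2^{-2\ell},\qquad\rho=\frac1{6k},\qquad\nu_j=\frac{2^j\rho^2s^2}{2\ell}.$$

Let $h_0=1$ and $h_j=2^{-j}/(2\ell)$ for $j\ge1$. Let $a(t)$ be the multiple of $L$ with $L\le t-a(t)<2L$.

**The leader.** Learner $i$ keeps vectors $\theta_i^t$, which are zero for $t\le0$. Their average is $\theta^t$. In round $t$, the learner queries its gradient at $\mathbf x^t=\nabla\Phi(\theta^{a(t)})$ and defines $\theta_i^t$ by

$$\sum_{j=0}^Jh_j\big(\theta_i^t-\theta_i^{t-2^j}\big)=-\eta\,\mathbf g_i^t. \tag{1}$$

More precisely, it solves (1) with $\nabla f_i^t(\mathbf x^t)$ in place of $\mathbf g_i^t$, and rounds the solution to the lattice $\frac{\eta G}{T\sqrt d}\mathbb Z^d$. Then (1) holds exactly for some $\mathbf g_i^t$ with $\|\mathbf g_i^t-\nabla f_i^t(\mathbf x^t)\|\le G/T$. The left side of (1) is a multiplier of the kind used in control theory by Zames and Falb (1968).

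For each positive multiple $a$ of $L$, the *anchors* $\theta^a$ and $\bar\theta^a=\frac1L\sum_{u=0}^{L-1}\theta^{a-u}$ are communicated exactly during rounds $a,\dots,a+L-1$, at $m$ coordinates per round. Thus $\mathbf x^t$ is known before round $t$.

**Decomposition into scales.** Let $\Delta_j^t=\theta^t-\theta^{t-2^j}$. Telescoping the moving averages of lengths $1,2,\dots,L$ gives, for every $a\le t$,

$$\theta^t=\bar\theta^a+\frac1L\sum_{a<r\le t}\Delta_J^r+\sum_{j<J}2^{-j-1}\sum_{t-2^j<r\le t}\Delta_j^r. \tag{2}$$

For $a=a(t)$, we write this as $\theta^t=\bar\theta^{a(t)}+\sum_{j,r}\alpha_{j,r}^t\Delta_j^r$. The coefficients satisfy $0\le\alpha_{j,r}^t\le2^{-j}$ and vanish unless $0\le t-r<2^{j+1}$. Terms with $r\le0$ are zero and are omitted.

**Pilots.** For each $(j,t)$, we call $\mathrm{Gauss}(\Delta_j^t,I/\nu_j)$ independently $k+1$ times. Substituting the outputs into (2) gives $k+1$ independent estimates of the sequence $\theta$. Each estimate of $\theta^t$ has isotropic noise of variance at most $\sum_j2^{1-j}\nu_j\le\rho^2s^2$.

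For each $(j,t)$, draw a shared $\tau\in[0,1]$ with density $4\min\{\tau,1-\tau\}$, and let $\mathbf y_j^t=\tau\theta^t+(1-\tau)\theta^{t-2^j}$. The same combination of the pilots gives independent estimates $\check{\mathbf y}_1,\dots,\check{\mathbf y}_{k+1}$ of $\mathbf y_j^t$. Their noise is $\mathcal N(0,\gamma^2s^2I)$ for a number $\gamma\le\rho$ determined by $(j,t,\tau)$. We set

$$M_j^t=\epsilon I+\sum_{l=1}^{k+1}\nabla^2\Phi_{(1-\gamma^2)s^2}(\check{\mathbf y}_l). \tag{3}$$

**Shaped messages.** Let $q_j^t$ be the output of Lemma 3.5(a) for the vector $(M_j^t)^{1/2}\Delta_j^t/(\sqrt\epsilon D)$. We compute

$$P_j^t=\frac I{\nu_j}+\frac{m}{\epsilon D^2q_j^t}M_j^t,\qquad\hat\Delta_j^t=\mathrm{Gauss}(\Delta_j^t,P_j^t). \tag{4}$$

**The decision.** These steps take three exchanges, so we extrapolate from round $t-3$. Let $\beta_{j,r}^t=\alpha_{j,r}^{t-3}+3\cdot\mathbb 1\{(j,r)=(0,t-3)\}$, and define

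$$\hat\theta^t=\bar\theta^{a(t-3)}+\sum_{j,r}\beta_{j,r}^t\hat\Delta_j^r,\qquad S^t=\sum_{j,r}(\beta_{j,r}^t)^2(P_j^r)^{-1}.$$

Since $\beta_{j,r}^t\le4\cdot2^{-j}$, we have

$$\|S^t\|\le\sum_{j,r}(\beta_{j,r}^t)^2\nu_j\le16\rho^2s^2\le\frac{s^2}2,\qquad\sum_t(\beta_{j,r}^t)^2\le32\cdot2^{-j}. \tag{5}$$

All learners play

$$\mathbf w^t=\mathbb E_{\zeta\sim\mathcal N(0,\,s^2I-S^t)}\,\Pi(\hat\theta^t+\zeta)\in\mathcal W. \tag{6}$$

> **Algorithm 1: D-FTSL.** For $t=1,\dots,T$:
>
> 1. Play $\mathbf w^t$ according to (6).
> 2. Each learner queries $\nabla f_i^t(\mathbf x^t)$ and computes $\theta_i^t$ by (1).
> 3. In a single exchange, send the next $m$ coordinates of the anchors. In the same exchange, for every $j$, obtain the pilots for $\Delta_j^t$, the number $q_j^{t-1}$, and the vector $\hat\Delta_j^{t-2}$.

**Theorem 4.1.** *There are absolute constants $C_0,c_0>0$ with the following property. Under Assumptions 3.1–3.4, let $b\ge C_0\ell^4$ and $V\ge V_T$. With*

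$$\eta=\min\Big\{\frac D{\sqrt V},\ \frac{c_0D}{\ell^2L(G+HD)}\Big\},$$

*Algorithm 1 respects the bit budget and ensures*

$$\mathbb E[R_T]\le C\,D\sqrt V+C\Big(\ell^2+\frac{\ell^6}\delta\Big)(DG+HD^2).$$

**Remark 4.2.** The choice $V=4G^2T$ is always valid. It gives $O(DG\sqrt T)+\tilde O((DG+HD^2)/\delta)$ for $\delta\le1$. For example, if $\delta=T^{-1/2}$, the regret is $\tilde O(\sqrt T)$, while the bound of Yang, Li and Zhang (2026) is $O(T^{3/4})$. Moreover, $V_T$ concerns only the global loss, so the local losses may vary arbitrarily.

### 4.2 Lower Bounds

The term $D\sqrt V$ is necessary for $V\le G^2T$ even without compression (Chiang et al., 2012). The next theorem shows that the additive term is also necessary. It restricts only the broadcasts, and allows learners to inspect their loss functions in full.

**Theorem 4.3.** *Let $n\ge2$ and $d\ge200b$, and let $\mathcal W$ be the centered ball of diameter $D$. Let $K$ be an integer with $1\le K\le\min\{d/2,\delta T\}$. For every protocol satisfying Assumption 3.4, there are losses satisfying Assumptions 3.1 and 3.2 with $V_T\le4G^2(K-1)$ and*

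$$\mathbb E[R_T]\ge\frac c\delta\Big(DG+\min\{HD^2,\,DG\sqrt K\}\Big).$$

**Remark 4.4.** Take $K=\max\{1,\lceil(HD/G)^2\rceil\}$, and suppose $d\ge2K$ and $T\ge K/\delta$. The lower bound becomes $\Omega((DG+HD^2)/\delta)$, with $V_T\le4H^2D^2$. Hence, under the conditions of both theorems and for $4H^2D^2\le V\le G^2T$, the minimax regret is

$$\Theta\big(D\sqrt V\big)+\tilde\Theta\big((DG+HD^2)/\delta\big).$$

## 5 Application to Distributed Learning with Drifting Distributions

Data streams are often random, with distributions that change over time. We consider a distributed version of the model of Sachs et al. (2022).

**Assumption 5.1 (drifting distributions).** The losses $f_i^t$ are mutually independent, and satisfy Assumptions 3.1 and 3.2 almost surely. For every $\mathbf w\in\mathcal W$, we have $\mathbb E\|\nabla f_i^t(\mathbf w)-\mathbb E\nabla f_i^t(\mathbf w)\|^2\le\sigma^2$. Furthermore,

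$$\sum_{t=2}^T\sup_{\mathbf w\in\mathcal W}\|\mathbb E\nabla f^t(\mathbf w)-\mathbb E\nabla f^{t-1}(\mathbf w)\|^2\le\Sigma^2.$$

**Theorem 5.2.** *Under Assumptions 3.3, 3.4 and 5.1, with $C_0\ell^4\le b\le d$ and $V=\Sigma^2+2\sigma^2T/n$, Algorithm 1 ensures*

$$\mathbb E[R_T]=O\Big(D\Sigma+D\sigma\sqrt{T/n}\Big)+\tilde O\Big(\frac{DG+HD^2}\delta\Big).$$

**Remark 5.3.** The first two terms are those of a single learner that sees all $n$ streams. Thus compression multiplies neither the statistical error nor the cost of drift.

## 6 Conclusion and Future Work

For smooth losses, limited bandwidth adds $\tilde\Theta(\delta^{-1})$ to the regret of D-OCO, and the upper bound holds on every bounded convex domain. Our method uses exact Gaussian averages and $d\times d$ matrices, and we make no claim about its running time. It would be valuable to attain the same regret at a cost close to one projection per round. Other open directions are to remove the logarithmic factors and to use only gradients at the played decisions.

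## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- N. Agarwal, S. Kale, K. Singh, A. Thakurta. Improved differentially private and lazy online convex optimization. arXiv:2312.11534, 2023.
- K. Ball. An elementary introduction to modern convex geometry. *Flavors of Geometry*, 1997.
- C.-K. Chiang et al. Online optimization with gradual variations. COLT, 2012.
- G. Flaspohler et al. Online learning with optimism and delay. ICML, 2021.
- Y. Gao, A. Rodomanov, J. Rack, S. Stich. Composite optimization with error feedback: the dual averaging approach. Preprint, 2025.
- P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- E. Hazan, E. Minasyan. Faster projection-free online learning. COLT, 2020.
- M. Hegazy, R. Leluc, C. T. Li, A. Dieuleveut. Compression with exact error distribution for federated learning. AISTATS, 2024.
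- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. COLT, 2022.
- P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. ISIT, 2020.
- G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge, 1989.
- A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
- S. Sachs, H. Hadiji, T. van Erven, C. Guzmán. Between stochastic and adversarial online convex optimization: improved regret bounds via smoothness. NeurIPS, 2022.
- U. Sherman, T. Koren. Lazy OCO: online convex optimization on a switching budget. COLT, 2021.
- S. Stich, S. P. Karimireddy. The error-feedback framework. *JMLR*, 2020.
- D. van der Hoeven, H. Hadiji, T. van Erven. Distributed online learning for joint regret with communication constraints. ALT, 2022.
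- S. Yang, D.-Y. Li, L. Zhang. Distributed online convex optimization with compressed communication: optimal regret and applications. arXiv:2604.09276, 2026.
- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.
- P. Yue et al. CORE: common random reconstruction for distributed optimization with provable low communication complexity. arXiv:2309.13307, 2023.
- G. Zames, P. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 1968.
- H. Zhou, X. Wang, C. Yao, M. Song, Y. Wan. Revisiting decentralized online convex optimization with compressed communication. arXiv:2607.01665, 2026.

## A Proof of Theorems

### A.1 Proof of Theorem 4.1

We measure movement in two ways:

$$\Gamma(\mathbf y,\mathbf y')=\Phi(\mathbf y)+\Phi(\mathbf y')-2\Phi\Big(\frac{\mathbf y+\mathbf y'}2\Big),\qquad\varrho(\mathbf y,\mathbf y')^2=\mathbb E\|\Pi(\mathbf y+s\xi)-\Pi(\mathbf y'+s\xi)\|^2.$$

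The function $\varrho$ is a pseudometric, and $\|\nabla\Phi(\mathbf y)-\nabla\Phi(\mathbf y')\|\le\varrho(\mathbf y,\mathbf y')\le\|\mathbf y-\mathbf y'\|$. Write $Q=\nabla^2\Phi_{s^2/2}$. We need two lemmas.

**Lemma A.1.** *The following hold for all $\mathbf y,\mathbf y',\mathbf z$.*

*(a) $\langle\mathbf y-\mathbf y',\nabla\Phi(\mathbf z)\rangle\ge\Phi(\mathbf y)-\Phi(\mathbf y')+\Gamma(\mathbf y,\mathbf y')-\|\mathbf y-\mathbf z\|^2$.*

*(b) Any two points of the segment $[\mathbf y,\mathbf y']$ satisfy $\varrho^2\le8\Gamma(\mathbf y,\mathbf y')$.*

*(c) If $\tau$ has density $4\min\{\tau,1-\tau\}$ and $\Delta=\mathbf y-\mathbf y'$, then $\mathbb E[\Delta^\top\nabla^2\Phi(\mathbf y'+\tau\Delta)\Delta]=4\Gamma(\mathbf y,\mathbf y')$.*

*(d) If $\zeta\sim\mathcal N(0,s^2I/2)$, then $\mathbb E\|Q(\mathbf y+\zeta)-Q(\mathbf y'+\zeta)\|_F^2\le2\varrho(\mathbf y,\mathbf y')^2/s^2$.*

**Lemma A.2.** *Let $A$ be a measurable map from $\mathbb R^d$ to symmetric $d\times d$ matrices with $0\preceq A\preceq I$. Put $\bar A=\mathbb EA(\xi)$ and $A_\gamma(\mathbf z)=\mathbb EA(\gamma\mathbf z+\sqrt{1-\gamma^2}\,\xi)$. If $2^k\ge d/\epsilon$ and $0\le\gamma\le1/(6k)$, then independent standard Gaussians $\xi_1,\dots,\xi_k$ satisfy*

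$$\mathbb E\operatorname{tr}\Big[\Big(\epsilon I+\sum_{l=1}^kA_\gamma(\xi_l)\Big)^{-1}\bar A\Big]\le5d.$$

The anchors are exact, so $\theta^t$, $\mathbf x^t$ and $\mathbf g^t=\frac1n\sum_i\mathbf g_i^t$ are *deterministic*. Define

$$\Gamma_j^t=\Gamma(\theta^t,\theta^{t-2^j}),\qquad\mathcal E=\sum_{j=0}^J2^{-j}\sum_{t=1}^T\Gamma_j^t,\qquad\tilde\theta^t=\theta^{t-3}+3\Delta_0^{t-3},\qquad\mathbf e^t=\theta^t-\tilde\theta^t,$$

$$\hat V=\sum_{t=2}^T\|\nabla f^t(\mathbf x^{t-1})-\nabla f^{t-1}(\mathbf x^{t-1})\|^2\le V_T.$$

We will show that every $\eta\le c_0D/(\ell^2L(G+HD))$ gives

$$\mathbb E[R_T]\le C\big(D^2/\eta+\eta\hat V\big). \tag{7}$$

This implies the theorem, because $L=O(1+\ell^4/\delta)$.

**Step 1: the messages fit the budget.** In terms of increments, (1) reads

$$\Delta_0^t+\sum_{u\ge0}\kappa_u\Delta_0^{t-u}=-\eta\mathbf g^t,\qquad\kappa_u\ge0,\qquad\sum_u\kappa_u=\frac J{2\ell}\le\frac12. \tag{8}$$

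Since $\|\mathbf g^t\|\le2G$, taking the maximum over $t$ gives $\|\Delta_0^t\|\le4\eta G$. Hence, for small $c_0$,

$$\|\Delta_j^t\|\le4\eta G2^j\le D,\qquad\frac{\|\Delta_j^t\|^2}{\nu_j}\le32\ell\Big(\frac{\eta GL}{\rho D}\Big)^2m\le m,$$

where we used $d\le mL$. The same bounds hold for each learner's own sequence. As $\|M_j^t\|\le k+2$ and $q_j^t\ge1$, every local input to Lemma 3.5 has norm at most $2^{3\ell}$. Whenever $q_j^t$ satisfies Lemma 3.5(a), definition (4) gives $(\Delta_j^t)^\top P_j^t\Delta_j^t\le2m$.

Each round uses $O(\ell^2)$ calls of $O(m\ell^2)$ bits. An anchor coordinate is a known multiple of an integer of size $2^{O(\ell)}$, so it takes $O(\ell)$ bits. The total is $O(m\ell^4)$. Since $m\le2b/(C_0\ell^4)$, this is at most $b$ for large $C_0$.

Consider the ideal process in which each Gauss call returns an exact Gaussian with fresh noise, and each $q_j^t$ is clipped to the interval in Lemma 3.5(a). There are at most $6T\ell^2$ calls. Coupling them in order, the real and ideal processes agree except with probability $6T\ell^22^{-4\ell}\le1/T$. Their expected regrets differ by at most $DG$, so we analyze the ideal process.

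Let $\mathcal G$ be generated by all pilots, all variables $\tau$, and all numbers $q_j^t$. None of these depends on the vectors $\hat\Delta_j^t$. Given $\mathcal G$, we therefore have $\hat\theta^t\sim\mathcal N(\tilde\theta^t,S^t)$, and (6) yields

$$\mathbb E[\mathbf w^t\mid\mathcal G]=\nabla\Phi(\tilde\theta^t)=:\mathbf p^t.$$

Let $\mathbf u$ be the best fixed decision. Convexity and smoothness at $\mathbf x^t$ give

$$f^t(\mathbf w^t)-f^t(\mathbf u)\le\langle\nabla f^t(\mathbf x^t),\mathbf w^t-\mathbf u\rangle+\frac H2\|\mathbf w^t-\mathbf x^t\|^2.$$

Accounting for the rounding and the coupling, we obtain

$$\mathbb E[R_T]\le2DG+\underbrace{\sum_t\langle\mathbf g^t,\mathbf p^t-\mathbf u\rangle}_{\text{TERM-A}}+\frac H2\underbrace{\sum_t\mathbb E\|\mathbf w^t-\mathbf x^t\|^2}_{\text{TERM-B}}. \tag{9}$$

**Step 2: bounding TERM-A.** Let $F(\mathbf y)=\Phi(\mathbf y)-\langle\mathbf y,\mathbf u\rangle$. The definition of $\Phi_0$ implies $F\ge-D^2/2$ and $F(\mathbf 0)\le s^2d/2=D^2/2$. By (1) and Lemma A.1(a),

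$$-\eta\langle\mathbf g^t,\mathbf p^t-\mathbf u\rangle\ge\sum_jh_j\Big(F(\theta^t)-F(\theta^{t-2^j})+\Gamma_j^t-\|\mathbf e^t\|^2\Big).$$

For each $j$, the differences of $F$ telescope over $t$ to a quantity that is at least $-2^jD^2$. Since $\sum_jh_j\le\sum_j2^jh_j\le3/2$,

$$\text{TERM-A}\le\frac{3}{2\eta}\Big(D^2+\sum_t\|\mathbf e^t\|^2\Big)-\frac{\mathcal E}{2\ell\eta}. \tag{10}$$

**Step 3: the negative term controls movement.** Put $\mathcal E_t=\sum_j2^{-j}\sum_{t-4L<r\le t}\Gamma_j^r$, so that $\sum_{t=1}^T\mathcal E_t\le4L\mathcal E$. We claim that

$$\varrho(\theta^t,\theta^{t'})^2\le24\ell\,\mathcal E_t\qquad\text{for }t-3L\le t'\le t. \tag{11}$$

Identity (2) holds for any sequence in a vector space. Apply it to the random vectors $X^r=\Pi(\theta^r+s\xi)$, at times $t$ and $t'$, both with $a=t'$. Subtracting gives

$$X^t-X^{t'}=\sum_{j}\sum_{t-4L<r\le t}\lambda_{j,r}\big(X^r-X^{r-2^j}\big),\qquad\sum_{j,r}2^j\lambda_{j,r}^2\le3+\frac J2\le3\ell.$$

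The Cauchy–Schwarz inequality and Lemma A.1(b) now prove (11). In particular, $\sum_{t\ge2}\|\mathbf x^t-\mathbf x^{t-1}\|^2\le C\ell L\mathcal E$.

Next, let $\mathbf d^t=\Delta_0^t-\Delta_0^{t-1}$ and $\mathbf g^0=\mathbf 0$. Taking differences in (8) and using the triangle inequality for the Euclidean norm of sequences, we get

$$\sum_t\|\mathbf d^t\|^2\le4\eta^2\sum_t\|\mathbf g^t-\mathbf g^{t-1}\|^2.$$

We also have $\mathbf e^t=\mathbf d^t+2\mathbf d^{t-1}+3\mathbf d^{t-2}$ and, for $t\ge2$,

$$\|\mathbf g^t-\mathbf g^{t-1}\|\le\frac{2G}T+H\|\mathbf x^t-\mathbf x^{t-1}\|+\|\nabla f^t(\mathbf x^{t-1})-\nabla f^{t-1}(\mathbf x^{t-1})\|.$$

Consequently,

$$\sum_t\|\mathbf e^t\|^2\le C\eta^2\big(G^2+\hat V+H^2\ell L\mathcal E\big). \tag{12}$$

**Step 4: the noise of one message.** We show that

$$\mathbb E\operatorname{tr}\big[(P_j^r)^{-1}\nabla^2\Phi(\mathbf y_j^r)\big]\le C\ell L\big(\Gamma_j^r+\epsilon D^2\big). \tag{13}$$

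Drop the indices and condition on $\tau$. Take $A(\mathbf z)=\nabla\Pi(\mathbf y+s\mathbf z)$, so that $\bar A=\nabla^2\Phi(\mathbf y)$. Writing $\check{\mathbf y}_l=\mathbf y+\gamma s\xi_l$, the summands in (3) are exactly $A_\gamma(\xi_l)$. They are independent and have mean $\bar A$. By (4), the upper bound on $q$, and $\|\Delta\|\le D$,

$$\operatorname{tr}(P^{-1}\bar A)\le\frac{16}m\Big(2\epsilon D^2+\sum_{l=1}^{k+1}\Delta^\top A_\gamma(\xi_l)\Delta\Big)\operatorname{tr}(M^{-1}\bar A).$$

In the $l$-th term, delete $A_\gamma(\xi_l)$ from $M$. This can only increase the trace, and it makes the two factors independent. In the term $2\epsilon D^2$, delete any one summand. Lemma A.2 then bounds the conditional expectation by

$$\frac{80d}m\Big(2\epsilon D^2+(k+1)\Delta^\top\bar A\Delta\Big).$$

Averaging over $\tau$ with Lemma A.1(c), and using $d/m\le L$, proves (13).

**Step 5: bounding TERM-B.** Condition on $\mathcal G$. As a function of $\hat\theta^t$, the decision (6) has Jacobian $\mathbb E_{\zeta'}Q(\hat\theta^t+\zeta')$, where $\zeta'\sim\mathcal N(0,s^2I/2-S^t)$. This covariance is positive semidefinite by (5).

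Apply the Gaussian Poincaré inequality $\operatorname{Var}\phi(\xi)\le\mathbb E\|\nabla\phi(\xi)\|^2$ to each coordinate, and then Jensen's inequality. With $\zeta\sim\mathcal N(0,s^2I/2)$, we get

$$\begin{aligned}\mathbb E\big[\|\mathbf w^t-\mathbf p^t\|^2\mid\mathcal G\big]&\le\mathbb E_\zeta\big\|Q(\tilde\theta^t+\zeta)(S^t)^{1/2}\big\|_F^2\\&=\sum_{j,r}(\beta_{j,r}^t)^2\,\mathbb E_\zeta\big\|Q(\tilde\theta^t+\zeta)(P_j^r)^{-1/2}\big\|_F^2.\end{aligned}$$

In the summand $(j,r)$, add and subtract $Q(\mathbf y_j^r+\zeta)$. We have $Q^2\preceq Q$, $\mathbb E_\zeta Q(\mathbf y+\zeta)=\nabla^2\Phi(\mathbf y)$, and $(P_j^r)^{-1}\preceq\nu_jI$. Together with Lemma A.1(d), these give

$$\mathbb E_\zeta\big\|Q(\tilde\theta^t+\zeta)(P_j^r)^{-1/2}\big\|_F^2\le2\operatorname{tr}\big[(P_j^r)^{-1}\nabla^2\Phi(\mathbf y_j^r)\big]+\frac{4\nu_j}{s^2}\varrho(\tilde\theta^t,\mathbf y_j^r)^2.$$

If $\beta_{j,r}^t\ne0$, then $t-r\le2L+2\le3L$. Passing through $\theta^t$ and $\theta^r$, inequality (11) and Lemma A.1(b) yield

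$$\varrho(\tilde\theta^t,\mathbf y_j^r)^2\le C\big(\|\mathbf e^t\|^2+\ell\mathcal E_t+\Gamma_j^r\big).$$

Similarly, $\|\mathbf p^t-\mathbf x^t\|^2\le C(\|\mathbf e^t\|^2+\ell\mathcal E_t)$. We combine these bounds with (13), the first part of (5), and $\nu_j\le Ls^2$ to obtain

$$\mathbb E\|\mathbf w^t-\mathbf x^t\|^2\le C\big(\|\mathbf e^t\|^2+\ell\mathcal E_t\big)+C\ell L\sum_{j,r}(\beta_{j,r}^t)^2\big(\Gamma_j^r+\epsilon D^2\big).$$

Sum over $t$, using the second part of (5) and $\ell LT\epsilon\le1$:

$$\text{TERM-B}\le C\Big(\sum_t\|\mathbf e^t\|^2+\ell L\mathcal E+D^2\Big). \tag{14}$$

**Step 6: conclusion.** Substitute (10), (12) and (14) into (9). Since $\eta H\le1$ and $\eta G\le D$,

$$\mathbb E[R_T]\le C\Big(\frac{D^2}\eta+\eta\hat V\Big)+\Big(CH\ell L-\frac1{2\ell\eta}\Big)\mathcal E.$$

The constant $C$ does not depend on $c_0$, and $\eta H\ell^2L\le c_0$. For small $c_0$, the last term is nonpositive, which proves (7). ∎

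### A.2 Proof of Theorem 4.3

Learner 1 receives zero losses, and all other learners receive the random losses defined below. This scales the regret by $(n-1)/n\ge1/2$. It suffices to lower bound the expected regret over these losses for each fixed value of the protocol's randomness. The decisions of learner 1, and hence the common decisions, are then functions of the broadcasts.

Divide the first $KN$ rounds into $K$ epochs of length $N=\lfloor d/(64b)\rfloor\ge1/(128\delta)$. Let $\bar{\mathbf w}_l$ be the average decision in epoch $l$, and put $\bar{\mathbf w}_0=\mathbf 0$. We use the spherical cap bound (Ball, 1997): a uniform unit vector in $\mathbb R^p$ has inner product at least $\gamma\in[0,1]$ with a fixed unit vector with probability at most $e^{-p\gamma^2/2}$.

**The term $DG/\delta$.** Use the loss $-G\langle\mathbf o,\mathbf w\rangle$ in every round, where $\mathbf o$ is a uniform unit vector. Then $V_T=0$, and each round has nonnegative regret against $D\mathbf o/2$. The vector $\bar{\mathbf w}_1$ takes at most $2^{bN}$ values, so

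$$\Pr\big[\langle\mathbf o,\bar{\mathbf w}_1\rangle\ge D/4\big]\le2^{d/64}e^{-d/8}\le\tfrac12.$$

The expected regret is therefore $\Omega(DGN)$.

**The second term.** We force the decisions to stay near a hidden subspace, an idea used for memory lower bounds by Marsden et al. (2022). Let $\mathbf o_1,\dots,\mathbf o_K$ be a uniformly random orthonormal system, let $\omega_1,\dots,\omega_K$ be independent random signs, and put $\lambda=D/(2\sqrt K)$. Define the nested affine spaces

$$\mathcal A_l=\lambda\sum_{i\le l}\omega_i\mathbf o_i+\operatorname{span}(\mathbf o_{l+1},\dots,\mathbf o_K),\qquad0\le l\le K.$$

In epoch $l$, the loss is $\psi(\operatorname{dist}(\mathbf w,\mathcal A_l))$, where $\psi(x)=\int_0^x\min\{Hz,G\}\,dz$. After epoch $K$, the last loss is repeated. Each loss is a Moreau envelope of $G\operatorname{dist}(\cdot,\mathcal A_l)$, so it is convex, $G$-Lipschitz and $H$-smooth. All losses vanish at the unique point of $\mathcal A_K$, which lies in $\mathcal W$. Moreover, $V_T\le4G^2(K-1)$.

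Call $l$ *bad* if $\operatorname{dist}(\bar{\mathbf w}_l,\mathcal A_l)>\lambda/3$. The index $0$ is not bad. Call $l\ge1$ *fresh* if $\omega_l\langle\mathbf o_l,\bar{\mathbf w}_{l-1}\rangle\le0$. The sign $\omega_l$ is independent of $(\mathbf o_l,\bar{\mathbf w}_{l-1})$, so each $l$ is fresh with probability at least $1/2$.

Let $\mathcal S$ be the set of fresh $l$ such that neither $l$ nor $l-1$ is bad. For $l\in\mathcal S$, the vector $\mathbf z_l=\bar{\mathbf w}_l-\bar{\mathbf w}_{l-1}$ satisfies

$$\operatorname{dist}\big(\mathbf z_l,\operatorname{span}(\mathbf o_l,\dots,\mathbf o_K)\big)\le\frac{2\lambda}3\le|\langle\mathbf o_l,\mathbf z_l\rangle|. \tag{15}$$

Take any fixed string of broadcasts, which determines fixed vectors $\mathbf z_l$. Reveal $\mathbf o_K,\dots,\mathbf o_1$ in this reverse order. At its turn, $\mathbf o_l$ is uniform on the sphere of a subspace of dimension at least $d/2$. Condition (15) requires $\pm\mathbf o_l$ to make an angle of at most $\pi/4$ with the projection of $\mathbf z_l$ onto that subspace. Its conditional probability is thus at most $2e^{-d/8}$.

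A union bound over the broadcasts and the possible sets $\mathcal S$ gives

$$\Pr\big[|\mathcal S|\ge K/4\big]\le2^{bKN+K}\big(2e^{-d/8}\big)^{K/4}\le\tfrac18,$$

because $bN\le d/64$ and $d\ge200$. Hence $\mathbb E|\mathcal S|\le3K/8$.

Each bad index excludes at most two fresh indices from $\mathcal S$, so the expected number of bad epochs is at least $K/16$. By convexity, each bad epoch costs at least $N\psi(\lambda/3)$. Since $\psi(x)\ge\frac12\min\{Hx^2,Gx\}$, the expected regret is $\Omega(N\min\{HD^2,DG\sqrt K\})$. Choosing the harder of the two constructions completes the proof. ∎

### A.3 Proof of Theorem 5.2

Condition on the losses and apply (7). The point $\mathbf x^{t-1}$ depends only on losses from before round $t-1$. By independence, $\mathbb E\hat V\le\Sigma^2+2\sigma^2T/n=V$. Taking expectations in (7) and substituting $\eta$ proves the claim. ∎

## B Proof of Supporting Lemmas

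### B.1 Proof of Lemma 3.5

In both parts, learners send inner products with shared Gaussian vectors, clipped to $[-2^{C\ell},2^{C\ell}]$. Since $n,m\le2^\ell$, a large $C$ makes the probability of any clipping at most $2^{-5\ell}$.

**(a)** Use $N=C_1\ell$ vectors $\xi_l$, where $C_1$ is a large integer constant. Each learner rounds $\langle\xi_l,\mathbf v_i\rangle$ to an integer. The server broadcasts the rounded average $z_l$, so that $|z_l-\langle\xi_l,\mathbf v\rangle|\le1$. Output $q=5+\frac4N\sum_lz_l^2$.

By chi-square concentration, $\frac1N\sum_l\langle\xi_l,\mathbf v\rangle^2$ lies in $[\|\mathbf v\|^2/2,\,2\|\mathbf v\|^2]$ except with probability $2e^{-cN}$. On this event, $1+\|\mathbf v\|^2\le q\le13+16\|\mathbf v\|^2$.

**(b)** Let $N=C_1m\ell$ and $\mathbf v'=\mathbf v/\sqrt N$, so that $\|\mathbf v'\|^2\le2/(C_1\ell)$. Use $12N$ vectors $\xi_l$. With $O(\ell)$ bits per vector from each learner, the server obtains $z_l$ within $2^{-C\ell}$ of $\langle\xi_l,\mathbf v'\rangle$. It accepts $\xi_l$ with probability $\min\{1,e^{z_l-1}\}$ and broadcasts the acceptance bits. The output is $N^{-1/2}$ times the sum of the first $N$ accepted vectors, or zero if fewer are accepted.

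The acceptance probability is 1-Lipschitz in $z_l$. Replacing each $z_l$ by its exact value therefore changes the output law by at most $12N2^{-C\ell}$ in total variation. With exact values, each vector is accepted with probability at least $1/(2e)$. By the Chernoff bound, fewer than $N$ are accepted with probability at most $e^{-N/4}$.

An accepted vector has density proportional to that of $\mathcal N(\mathbf v',I)$ multiplied by $\min\{1,e^{1-\langle\xi,\mathbf v'\rangle}\}$. Its total variation distance from $\mathcal N(\mathbf v',I)$ is thus at most

$$\Pr_{\xi\sim\mathcal N(\mathbf v',I)}\big[\langle\xi,\mathbf v'\rangle>1\big]\le e^{-C_1\ell/16}.$$

Finally, the normalized sum of $N$ independent $\mathcal N(\mathbf v',I)$ vectors has law $\mathcal N(\mathbf v,I)$. Choosing $C_1$ and then $C$ large makes the total error at most $2^{-4\ell}$. ∎

### B.2 Proof of Lemma A.1

Let $\mathcal B(\mathbf y,\mathbf z)=\Phi(\mathbf y)-\Phi(\mathbf z)-\langle\nabla\Phi(\mathbf z),\mathbf y-\mathbf z\rangle$. Write $\bar{\mathbf y}=(\mathbf y+\mathbf y')/2$ and $\Gamma=\Gamma(\mathbf y,\mathbf y')$. Direct calculation gives

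$$\mathcal B(\mathbf y,\mathbf z)+\mathcal B(\mathbf y',\mathbf z)=\Gamma+2\mathcal B(\bar{\mathbf y},\mathbf z)\ge\Gamma. \tag{16}$$

**(a)** The left side equals $\Phi(\mathbf y)-\Phi(\mathbf y')+\mathcal B(\mathbf y',\mathbf z)-\mathcal B(\mathbf y,\mathbf z)$. Apply (16) and $2\mathcal B(\mathbf y,\mathbf z)\le\|\mathbf y-\mathbf z\|^2$.

**(b)** Since $\Phi_0$ is convex and 1-smooth, its Bregman divergence is at least half the squared distance between its gradients. Averaging over the Gaussian shift gives $\varrho^2\le2\mathcal B$. For $\mathbf z$ on the segment, convexity gives $\mathcal B(\mathbf z,\bar{\mathbf y})\le\mathcal B(\mathbf y,\bar{\mathbf y})+\mathcal B(\mathbf y',\bar{\mathbf y})=\Gamma$. The triangle inequality through $\bar{\mathbf y}$ finishes the proof.

**(c)** Apply the identity $\phi(0)+\phi(1)-2\phi(\frac12)=\int_0^1\min\{\tau,1-\tau\}\phi''(\tau)\,d\tau$ to $\phi(\tau)=\Phi(\mathbf y'+\tau\Delta)$.

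**(d)** Let $s'=s/\sqrt2$. Gaussian integration by parts gives $Q(\mathbf y)=\mathbb E[\Pi(\mathbf y+s'\xi)\xi^\top]/s'$. The coordinates of $\xi$ are orthonormal random variables, so Bessel's inequality yields

$$\|Q(\mathbf y)-Q(\mathbf y')\|_F^2\le\frac2{s^2}\mathbb E\|\Pi(\mathbf y+s'\xi)-\Pi(\mathbf y'+s'\xi)\|^2.$$

Shift both points by $\zeta$ and take expectations. ∎

### B.3 Proof of Lemma A.2

We first show that one sample dominates $\bar A$ up to a remainder of about half the size in expectation. This step adapts the polynomial argument behind Pisier's $K$-convexity bound (Pisier, 1989).

Let $p$ be a polynomial of degree at most $k$, and let $\|p\|_\infty$ be its supremum norm on $[-\frac12,\frac12]$. Bernstein's inequality states that $|p'(x)|\le k\|p\|_\infty/\sqrt{1/4-x^2}$. Hence

$$|p(0)-p(\gamma)|\le3k\gamma\|p\|_\infty\le\tfrac12\|p\|_\infty.$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-\frac12,\frac12]$, of total variation at most $1/2$, such that $p(0)-p(\gamma)=\int p\,d\mu$ for all such $p$.

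Write $A=\sum_{i\ge0}A^{(i)}$ for the orthogonal decomposition of $A$ into Hermite components of degree $i$. Mehler's formula gives $A_x=\sum_ix^iA^{(i)}$, and $A_0=\bar A$. Consider

$$Y=\bar A-A_\gamma-\int A_x\,d\mu(x).$$

Its components of degree at most $k$ vanish. For $i>k$, the coefficient of $A^{(i)}$ has absolute value at most $\frac32\,2^{-i}\le2^{-k}$. Therefore $\mathbb E\|Y(\xi)\|_F^2\le4^{-k}d$.

Set $U=\int A_x\,d|\mu|(x)+\|Y\|_FI$. Every $A_x$ is positive semidefinite with mean $\bar A$, and $2^{-k}\sqrt d\le\epsilon$. It follows that

$$U\succeq0,\qquad\bar A\preceq A_\gamma+U,\qquad\mathbb EU(\xi)\preceq\tfrac12\bar A+\epsilon I.$$

Now let $M_0=\epsilon I$ and $M_l=M_{l-1}+A_\gamma(\xi_l)$. Since $M_l\succeq A_\gamma(\xi_l)$ and $M_l\succeq M_{l-1}$,

$$\operatorname{tr}(M_l^{-1}\bar A)\le\operatorname{tr}\big(M_l^{-1}A_\gamma(\xi_l)\big)+\operatorname{tr}\big(M_l^{-1}U(\xi_l)\big)\le d+\operatorname{tr}\big(M_{l-1}^{-1}U(\xi_l)\big).$$

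The matrix $M_{l-1}\succeq\epsilon I$ is independent of $\xi_l$. Thus $z_l=\mathbb E\operatorname{tr}(M_l^{-1}\bar A)$ satisfies $z_l\le2d+z_{l-1}/2$. Since $z_0\le d/\epsilon\le2^k$, we conclude that $z_k\le4d+1\le5d$. ∎
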